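# Maximum caliber kinetics of large spin systems: the square-root law and its range of validity

Claude

*Autonomous unpublished manuscript*

**Abstract.** Maximum caliber infers a Markov chain from its stationary distribution $p$ and its mean displacement per step. Dixit and Dill found that for short steps the rate from $x$ to a neighbor $y$ is proportional to $\sqrt{p(y)/p(x)}$. For $N$ binary spins, their expansion requires much less than one flip per step in the whole system. We treat steps in which a small fraction, of order $t$, of all spins flips. Averaged over $p$, the square-root law holds as $t\to0$ uniformly in $N$ in three settings: marginals of any fully supported infinite spin system, pair interactions with bounded row sums of squares, and interactions of bounded local strength. In the last setting, at any fixed positive temperature, the law holds in every configuration if $t\log N$ is small. All relaxation times are then those of the square-root master equation, up to relative and additive errors $O(t)$. At high temperature no condition on $N$ is needed. In general, the order $1/\log N$ is sharp for the statement about every configuration. We construct many-body interactions of bounded local strength that violate it once $t\log N$ is large.

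## I. Introduction

We study the following inference problem. A system of $N$ spins has configurations $x\in\{-1,1\}^N$ and is observed at regular intervals. Two things are known: (a) its stationary distribution $p(x)>0$, and (b) the mean number of spins that change between observations. What kinetics does the principle of maximum caliber assign to these data when $N$ is large?

Dixit and Dill [1] showed that the path entropy is maximized by transition probabilities of the form
$$k(x,y)=\frac{\beta_x\lambda_y}{p(x)}\,\epsilon^{d(x,y)},\qquad \epsilon=e^{-\gamma}.\tag{1}$$
Here $d$ is the Hamming distance, $\gamma$ is fixed by the mean displacement, and the multipliers $\beta,\lambda$ solve a nonlinear system with one equation per configuration for each. Expanding in $\epsilon$, they obtained a master equation in which spin $i$ flips at the rate
$$c_i(x)=\sqrt{p(x^i)/p(x)},\tag{2}$$
where $x^i$ is $x$ with spin $i$ reversed. This *square-root law* has become the working formula of the method [2, 3].

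The applications proposed in [1] include spin glasses, networks of neurons and evolving sequences, which have many degrees of freedom. But the expansion gives $k(x,x)\approx1-\epsilon\sum_ic_i(x)$, so it needs $N\epsilon\ll1$. In a large system observed at a fixed interval, many spins flip in every step. The multipliers are then determined globally, and it is not clear that the inferred kinetics is even local.

Here we prove three theorems about this regime. The first shows that the square-root law survives the thermodynamic limit in typical configurations. The second shows that, for interactions of bounded local strength, it governs every configuration and every slow relaxation time with up to order $N/\log N$ flips per step. The third shows that the statement about every configuration can fail beyond that order.

The chain (1) is also known as a symmetric Sinkhorn scaling [4], or a Schrödinger bridge with equal marginals [5]. Its short-step limit has been studied for diffusion kernels in a fixed dimension. Convergence of generators is proved in [6–8], of eigenvalues in [9], and of the associated metric of [10] in [11]. Cafaro and Ali [12] compared maximum caliber with Glauber's rates [13] at high temperature. We know of no earlier result that controls the limit uniformly in the number of interacting spins.

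### A. The Lagrange multipliers of a spin system

Let $\sigma_if(x)=f(x^i)$, $\nabla_i=\sigma_i-1$ and $P_s=\exp(s\sum_i\sigma_i)$. Define the step length $t$ by $\epsilon=\tanh t$, and assume $0<t\le1$. Then $P_t(x,y)=(\cosh t)^N\epsilon^{d(x,y)}$. Since $d$ is symmetric, $\beta$ and $\lambda$ are proportional [1], and Eq. (1) becomes
$$k(x,y)=\frac{P_t(x,y)\,a(y)}{P_ta(x)},\qquad a\cdot P_ta=p.\tag{3}$$
The positive solution $a$ exists and is unique [4]. We write $K$ for the operator with kernel $k$, and $\langle\cdot\rangle$ for the average over $p$. The generator of the square-root master equation is $L=\sum_ic_i\nabla_i$.

Let $q_i(x)=\sum_{y:\,y_i\ne x_i}k(x,y)$ be the probability that spin $i$ flips in one step from $x$. Put $r_i=\sigma_ia/a$ and $z_i=\sigma_iP_ta/P_ta$. The ratio $P_t(x^i,y)/P_t(x,y)$ is $\epsilon$ if $y_i=x_i$ and $1/\epsilon$ otherwise. Hence
$$z_i=q_i/\epsilon+\epsilon(1-q_i),\qquad r_iz_i=c_i^2.\tag{4}$$
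The square-root law $q_i\approx\epsilon c_i$ therefore says that $r_i\approx z_i$.

To measure locality, expand $f=\sum_Sf_S\prod_{j\in S}x_j$ and set
$$|f|_\kappa=\sum_Se^{\kappa|S|}|f_S|,\qquad \|f\|_\kappa=\max_j\sum_{S\ni j}e^{\kappa|S|}|f_S|,\qquad [f]=\sum_{j,k}\|\nabla_j\nabla_kf\|_\infty .$$
Here $\|\cdot\|_\infty$ is the supremum norm. The norm $|\cdot|_\kappa$ is submultiplicative, and $\|\cdot\|_\kappa$ ignores additive constants. Since $\nabla_j^2=-2\nabla_j$, the quantity $[f]$ also bounds $\sum_j\|\nabla_jf\|_\infty$.

We call $p$ **$J$-local** if $p\propto e^{-H}$ with $\|H\|_1\le J$. This is what we mean by bounded local strength. The temperature is absorbed in $H$, and $J$ may be large. Unless stated otherwise, $C,c,t_0$ are positive constants depending only on $J$.

## II. An illustration: When the two limits do not commute

Some hypothesis on $p$ is necessary. Let $\chi=\prod_ix_i$ and $p=2^{-N}(1+\frac35\chi)$. Every rate $c_i(x)$ is then $\frac12$ or $2$.

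Equation (3) is solved by $a\propto1+\beta\chi$ for some $\beta\in(0,1)$, because then $P_ta\propto1+\beta e^{-2tN}\chi$. If $t\to0$ and $Nt\to\infty$, we get $z_i\to1$ and so $q_i/\epsilon\to1$. The inferred spins flip at the rate of free spins, and Eq. (2) is wrong by a factor of two in every configuration.

So the restriction $N\epsilon\ll1$ is a real one, even when all the ratios $p(x^i)/p(x)$ are bounded. This example has an $N$-body interaction. In contrast, Ising ferromagnets and spin glasses with bounded degrees, couplings and fields are $J$-local with $J$ independent of $N$, at any fixed positive temperature. So is the Curie–Weiss model.

## III. Thermodynamic and continuous time limits

We first consider typical configurations. Let
$$E_i=\big\langle\,|q_i/\epsilon-c_i|\,\big\rangle .$$

**Theorem 1.** *For every $p$, the stationary probability that two given spins flip in the same step is at most $e^{2t}\sinh^2t$. Moreover:*

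*(a) Let $\pi$ be any probability measure on $\{-1,1\}^{\mathbb N}$ that gives positive mass to every cylinder, and let $p$ be its marginal on the first $N$ spins. For each fixed $i$, we have $E_i\to0$ as $N\to\infty$ and $t\to0$, at any relative speed.*

*(b) If $p\propto\exp(\sum_{j<k}J_{jk}x_jx_k+\sum_j\eta_jx_j)$ and $\eta_i^2+\sum_jJ_{ij}^2\le J^2$, then $E_i\le Ct^{1/8}$ for all $N$.*

*(c) If $p$ is $J$-local, then for all $N$, $i$, $n$ and $f$,*
$$E_i\le(1+e^{J/2})\,t,\qquad \big\langle|K^nf-e^{ntL}f|\big\rangle\le Ct\,e^{Cnt}\,[f].$$

Part (a) needs no Gibbs property, so it applies to non-equilibrium stationary distributions. Part (b) covers the Sherrington–Kirkpatrick model at every positive temperature. Part (c) also shows that, for small $t$, the fraction of spins flipping per step lies between $ct$ and $t$.

Averages over $p$ say little about barrier crossing, which is decided by rare configurations. The next theorem controls all configurations. Let $1=\rho_0>\rho_1\ge\rho_2\ge\dots>0$ be the eigenvalues of $K$, and let $0=\ell_0<\ell_1\le\ell_2\le\cdots$ be those of $-L$. The two sets of relaxation times are
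$$T_n=\frac{t}{1-\rho_n},\qquad\tau_n=\frac1{\ell_n},\qquad 1\le n<2^N.$$

**Theorem 2.** *Let $p$ be $J$-local and $t\le t_0$. Put $\theta=C(t+Ne^{-c/t})$.*

*(a) There is a function $\alpha$ with $\|\alpha+H/2\|_{1/2}\le Ct$ and $\|\log a-\alpha\|_\infty\le CNe^{-c/t}$.*

*(b) For every $i$ and $x$, we have $e^{-\theta}\le q_i(x)/(\epsilon c_i(x))\le e^\theta$.*

*(c) For every $n$, we have $e^{-\theta}\tau_n-t\le T_n\le e^\theta(\tau_n+2t)$.*

*In particular, $\theta=O(t)$ if $t\log N\le c/2$. If $J$ is below an absolute constant $J_0$, the terms $Ne^{-c/t}$ can be deleted for all $N$.*

No mixing assumption is made, and $\tau_n$ may be exponentially large in $N$. For large $J$, part (b) does require a condition of this kind on $t\log N$.

**Theorem 3.** *For every $F>1$ there are constants $J,C,t_0$ with the following property. If $t\le t_0$ and $t\log N\ge C$, then some $J$-local $p$ has a spin $i$ and a configuration $x$ with*
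$$q_i(x)/(\epsilon c_i(x))\notin[1/F,F].$$

The mechanism is a resonance. The multipliers respond to a change in $\log p$ through an alternating sum along trajectories. The terms of this sum normally cancel to within $e^{-c/t}$ per spin. In a system of $e^{C/t}$ spins, the remainder can be concentrated on a small group of spins that controls the fate of many others.

The three theorems are proved in Appendices I, II and III.

## IV. Discussion and Summary

Under the hypotheses of Theorem 1, the square-root law remains the prediction of maximum caliber when an extensive number of spins flips in each step. The flip probabilities can then be estimated without solving $2^N$ equations.

Theorem 2 extends this to rare events. For $J$-local $p$, Glauber's rates $c_i^2/(1+c_i^2)$ are within constant factors of $c_i$. Hence, when $t\log N$ is small, the inferred relaxation times that are long compared with $t$ agree with those of Glauber dynamics up to factors independent of $N$. For any $N$, the activation exponents $N^{-1}\log T_1$ and $N^{-1}\log\tau_1$ differ by $O(e^{-c/t}+1/N)$.

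We have treated only binary spins. The example in Theorem 3 uses many-body terms of exponentially small strength, and we do not know whether pair interactions can produce the same failure. That theorem concerns flip probabilities only. Whether the comparison of relaxation times holds with $\theta=O(t)$ for all $N$ at low temperature remains open.

## Appendix I: Typical configurations

Write $(f,g)=\sum_xf(x)g(x)$ and $b=P_{t/2}a$, so that $(b,b)=1$. The $\sigma_i$ are commuting symmetric involutions. Splitting $P_t$ in half is the idea behind reflection positivity [14]. The test functions $g$ below resemble those in the Donsker–Varadhan formula [15].

**Double flips.** We have $P_t=\prod_j(\cosh t+\sigma_j\sinh t)$. So the probability that $j\ne k$ both flip is $\sinh^2t\,(b,\sigma_j\sigma_ke^{-t\sigma_j-t\sigma_k}b)\le e^{2t}\sinh^2t$.

**The basic inequality.** The two ratios in Eq. (4) have exactly the same mean:
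$$\langle r_i\rangle=(\sigma_ia,P_ta)=(b,\sigma_ib)=(a,\sigma_iP_ta)=\langle z_i\rangle\le1 .$$
In particular $\langle q_i\rangle\le\epsilon$. Since $r_iz_i=c_i^2$,
$$\langle(\sqrt{r_i}-\sqrt{z_i})^2\rangle=2(b,\sigma_ib)-2\langle c_i\rangle .$$
Call $g>0$ *admissible* if $g\cdot\sigma_ig=1$. For such $g$ we have $2b(x)b(x^i)\le g(x)b(x)^2+g(x^i)b(x^i)^2$, so $(b,\sigma_ib)\le(b,gb)$. Now apply Cauchy–Schwarz to $|z_i-c_i|=\sqrt{z_i}\,|\sqrt{z_i}-\sqrt{r_i}|$ and use Eq. (4). This gives
$$E_i\le\epsilon+\sqrt{2(b,gb)-2\langle c_i\rangle}.\tag{5}$$

Next let $\phi(s)=(P_sa,\,g\,P_{t-s}a)$. Then $\phi(0)=\phi(t)=\langle g\rangle$ and $\phi(t/2)=(b,gb)$. The commutator of $\sigma_j$ with multiplication by $g$ is $(\nabla_jg)\sigma_j$, so
$$\phi''(s)=\sum_{j,k}\big(P_sa,\,(\nabla_j\nabla_kg)\,\sigma_j\sigma_kP_{t-s}a\big).$$
The functions $P_sa$ are positive, and $(P_sa,\sigma_j\sigma_kP_{t-s}a)=(b,\sigma_j\sigma_kb)\le1$. Thus $|\phi''|\le[g]$, and
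$$|(b,gb)-\langle g\rangle|\le t^2[g]/8.\tag{6}$$

**Part (a).** For $n\ge i$, let $c_i^{(n)}$ be the rate (2) for the marginal on $n$ spins. Its square is a positive $\pi$-martingale in $n$ with mean one. So $c_i^{(n)}$ converges almost surely, and also in $L^1$ because it is bounded in $L^2$.

Take $g=c_i^{(n)}$ with $n\le N$. Equations (5) and (6) give
$$E_i\le\epsilon+\big(2\langle c_i^{(n)}\rangle-2\langle c_i^{(N)}\rangle+t^2[c_i^{(n)}]/4\big)^{1/2}.$$
The number $[c_i^{(n)}]$ does not depend on $N$. Let $N\to\infty$ and $t\to0$, and then let $n\to\infty$.

**Part (b).** Put $\varphi(x)=\eta_i+\sum_{j\neq i}J_{ij}x_j$, so that $c_i=e^{-x_i\varphi}$. Let $\varphi_R$ be $\varphi$ clipped to $[-R,R]$. Then $g=e^{-x_i\varphi_R}$ is admissible and $g\le c_i+e^{-R}$.

Let $(X,Z,Y)$ have the law $a(x)P_{t/2}(x,z)P_{t/2}(z,y)a(y)$. Then $(X,Y)$ is one stationary step and $Z$ has the law $b^2$. Given $X$ and $Y$, the $Z_j$ are independent with means $(X_j+Y_j)/(2\cosh t)$. Their conditional variances are $1$ if $X_j\ne Y_j$ and $\epsilon^2$ otherwise, so each has mean at most $2t$. Also $\Pr(Z_i\ne X_i)\le Ct$.

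The operator $B_j=x_j\sigma_j$ is an antisymmetric isometry that anticommutes with $\sigma_j$. Hence $e^{t\sigma_j/2}B_je^{t\sigma_j/2}=B_j$, and for $j\ne k$,
$$\tfrac14\mathbb E(X_j-Y_j)(X_k-Y_k)=\sinh^2t\,(b,B_jB_kb)=-\sinh^2t\,(B_jb,B_kb).$$
The matrix $(B_jb,B_kb)$ is positive semidefinite with unit diagonal. Therefore
$$\tfrac14\mathbb E(\varphi(X)-\varphi(Y))^2\le J^2(\epsilon+\sinh^2t).$$
Together with the conditional variance bound, this gives $\mathbb E|\varphi(Z)-\varphi(X)/\cosh t|\le C\sqrt t$. Dividing a number by $\cosh t$ changes its clipped value by at most $Rt^2$. So
$$(b,gb)-\langle c_i\rangle\le e^{-R}+\mathbb E|g(Z)-g(X)|\le e^{-R}+e^R(C\sqrt t+Rt^2).$$
Choose $e^R=t^{-1/4}$ and apply Eq. (5).

**Part (c).** Since $c_i=e^{-\nabla_iH/2}$, we have $|c_i|_1\le e^J$. Every $f$ satisfies $[f]\le4\sum_S|S|^2|f_S|\le3|f|_1$. Taking $g=c_i$ in Eqs. (5) and (6) gives the bound on $E_i$.

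If $x$ and $y$ differ on the set $D$, flipping its spins one at a time shows that
$$\Big|f(y)-f(x)-\sum_{j\in D}\nabla_jf(x)\Big|\le\sum_{j<k\in D}\|\nabla_j\nabla_kf\|_\infty .$$
The bounds on $E_j$ and on double flips now give $\langle|Kf-f-tLf|\rangle\le Ct^2[f]$. Also $\|L^2f\|_\infty\le C[f]$. Hence
$$\langle|Kf-e^{tL}f|\rangle\le Ct^2[f].\tag{7}$$

The product rule $\nabla_j(uv)=u\nabla_jv+(\nabla_ju)\sigma_jv$ and the bound $[c_i]\le C$ imply
$$\sum_{j,k}\|\nabla_j\nabla_kLf-L\nabla_j\nabla_kf\|_\infty\le C[f].$$
Since $e^{sL}$ contracts the supremum norm, Duhamel's formula and Gronwall's inequality give $[e^{sL}f]\le e^{Cs}[f]$. This is the second-order form of a standard estimate [16]. Finally,
$$K^n-e^{ntL}=\sum_{m<n}K^m(K-e^{tL})e^{(n-1-m)tL},$$
and $K$ contracts $L^1(p)$. Applying Eq. (7) to each term finishes the proof. ∎

## Appendix II: Local multipliers and relaxation times

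We first solve Eq. (3) approximately by a local function. We then compare that function with the exact solution, and finally compare spectra.

### 1. A local approximate solution

For a function $\alpha$, put $\alpha_s=\log P_se^\alpha$. It obeys
$$\dot\alpha_s=\sum_ie^{\nabla_i\alpha_s}.\tag{8}$$
Estimating such flows in interaction norms goes back to [17]; see also [18]. The averaged iteration used below appears in [6, 9]. Stopping an iteration after order $1/t$ steps is the method of averaging and prethermalization theory [19, 20].

Write $|f|_{\kappa,j}=\sum_{S\ni j}e^{\kappa|S|}|f_S|$, and let $|f|'_{\kappa,j}$ be the same sum with an extra factor $|S|$. From the definitions,
$$|fg|_{\kappa,j}\le|f|_{\kappa,j}|g|_\kappa+|f|_\kappa|g|_{\kappa,j},\qquad|e^f|_{\kappa,j}\le e^{|f|_\kappa}|f|_{\kappa,j},$$
$$|\nabla_if|_\kappa\le2\|f\|_\kappa,\qquad\sum_i|\nabla_if|_{\kappa,j}=2|f|'_{\kappa,j}\le\|f\|_{\kappa+\delta}/\delta.\tag{9}$$

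**Lemma 1.** *For each $R$ there is $C_1$ such that the following holds with $\delta=C_1t$. If $\kappa\ge\delta$ and $\|\alpha\|_\kappa,\|\tilde\alpha\|_\kappa\le R$, then*
$$\|\alpha_s\|_{\kappa-\delta/2}\le R\quad(0\le s\le t),\qquad\|(\alpha_t-\alpha)-(\tilde\alpha_t-\tilde\alpha)\|_{\kappa-\delta}\le\|\alpha-\tilde\alpha\|_\kappa .$$

*Proof.* Let $\Lambda=2e^{2R+2}$ and $\kappa(s)=\kappa-\Lambda s$. As long as $\|\alpha_s\|_{\kappa(s)}\le R+1$, Eqs. (8) and (9) give, for almost every $s$,
$$\frac d{ds}|\alpha_s|_{\kappa(s),j}\le(-\Lambda+2e^{2R+2})\,|\alpha_s|'_{\kappa(s),j}=0 .$$
By continuity, the first claim holds if $C_1\ge2\Lambda$.

The difference $v_s=\alpha_s-\tilde\alpha_s$ solves $\dot v_s=M_sv_s$, where
$$M_sv=\sum_i\bar w_i\nabla_iv,\qquad\bar w_i=\int_0^1e^{\nabla_i(u\alpha_s+(1-u)\tilde\alpha_s)}du .$$
For $0\le\kappa'<\kappa''\le\kappa-\delta/2$, Eq. (9) gives
$$\|M_sv\|_{\kappa'}\le\frac{C_R\|v\|_{\kappa''}}{\kappa''-\kappa'},\qquad C_R=(2R+1)e^{2R}.$$
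Expand $v_t-v_0$ in its time-ordered series. In the term of order $m$, lower $\kappa$ by $\delta/(2m)$ at each factor. This term is at most
$$\frac{t^m}{m!}\Big(\frac{2mC_R}\delta\Big)^m\|v_0\|_\kappa\le\Big(\frac{2eC_R}{C_1}\Big)^m\|v_0\|_\kappa .$$
If also $C_1\ge4eC_R$, the sum over $m\ge1$ is at most $\|v_0\|_\kappa$. ∎

**Lemma 2.** *If $\|H\|_1\le J$ and $t\le t_0$, there is $\alpha$ with*
$$\|H+\alpha+\alpha_t\|_{1/2}\le Ce^{-2c/t},\qquad\|\alpha_s+H/2\|_{1/2}\le Ct\quad(0\le s\le t).$$
*If $J\le J_0$, the first seminorm can be made zero.*

*Proof.* Put $\Phi(\alpha)=\alpha_t-\alpha$, $\alpha^{(0)}=0$ and $\alpha^{(n+1)}=-\frac12(H+\Phi(\alpha^{(n)}))$. Note that $\Phi(0)$ is constant. Lemma 1 with $R=J$ gives, by induction for $n\delta\le1/4$,
$$\|\alpha^{(n+1)}-\alpha^{(n)}\|_{1-n\delta}\le2^{-n-1}J,\qquad\|\alpha^{(n+1)}\|_{1-n\delta}\le J .$$
Take $n=\lfloor1/(4\delta)\rfloor$ and $\alpha=\alpha^{(n)}$. Since $H+\alpha+\alpha_t=2(\alpha^{(n)}-\alpha^{(n+1)})$, the first bound holds.

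For small $t$, Lemma 1 bounds $\|\alpha_s\|_{5/8}$. Equations (8) and (9) then give $\|\alpha_s-\alpha\|_{1/2}\le Ct$. Combined with the first bound, this gives the second.

For small $J$ we use a contraction instead, in the spirit of [21]. Write Eq. (8), up to a constant, as
$$\dot\alpha_S=-2|S|\alpha_S+Q(\alpha)_S,\qquad Q(\alpha)=\sum_i(e^{\nabla_i\alpha}-1-\nabla_i\alpha).$$
Then $|Q(\alpha)|_{1,j}\le2(e^{2\|\alpha\|_1}-1)|\alpha|'_{1,j}$. If $\|\alpha\|_1\le R$ with $R$ small, it follows that $\frac d{ds}|\alpha_s|_{1,j}\le-|\alpha_s|'_{1,j}$. So $\|\alpha_s\|_1\le R$ and $\int_0^t|\alpha_s|'_{1,j}\,ds\le R$.

For two such solutions with difference $v_s$, put
$$I=\max_j\int_0^t|Q(\alpha_s)-Q(\tilde\alpha_s)|_{1,j}\,ds,\qquad V=\sup_{s\le t}\|v_s\|_1+\max_j\int_0^t|v_s|'_{1,j}\,ds .$$
Since $Q(\alpha_s)-Q(\tilde\alpha_s)=\sum_i(\bar w_i-1)\nabla_iv_s$, Eq. (9) gives $I\le CRV$ with an absolute $C$. Integrating the equation for $v_s$ gives $V\le2(\|v_0\|_1+I)$. Hence $I\le\frac12\|v_0\|_1$ for small $R$.

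By Duhamel's formula, $(\alpha_t)_S=e^{-2t|S|}\alpha_S+\mathcal R(\alpha)_S$ for $S\ne\emptyset$. Here $\mathcal R(0)=0$, and $\mathcal R$ is $\frac12$-Lipschitz on the ball of radius $R$. For $J\le J_0=R/2$, the map
$$\alpha_S\mapsto-\frac{H_S+\mathcal R(\alpha)_S}{1+e^{-2t|S|}}$$
is a contraction of the ball of radius $2J$. At its fixed point, $H+\alpha+\alpha_t$ is constant. The second bound follows as before. ∎

### 2. Comparison with the exact solution

Let $\hat a>0$ be any function and let $\hat p=\hat a\cdot P_t\hat a$, which need not be normalized. Define $\hat k$ and $\hat K$ from $\hat a$ as in Eq. (3). Put
$$h=\log(a/\hat a),\qquad\psi=\log(p/\hat p).$$
Then $e^\psi=e^h\hat Ke^h$ and $e^{-\psi}=e^{-h}Ke^{-h}$. By Jensen's inequality,
$$h+\hat Kh\le\psi\le h+Kh.\tag{10}$$

**Lemma 3.** *Let $\nu_0,\nu_1,\dots$ be the distributions obtained from any $\nu_0$ by applying $\hat K,K,\hat K,K,\dots$ in turn. For every integer $m\ge1$,*
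$$\nu_0(h)\le\frac{\|\log p\|_\infty}{2m}+2m\max_{n\le m}\nu_n(|\psi|).$$
*With the order $K,\hat K,K,\dots$, the same bound holds for $-\nu_0(h)$.*

*Proof.* For distributions $\nu,\nu'$, put $f=a\sqrt{\nu/p}$ and $g=\hat a\sqrt{\nu'/\hat p}$. Since $K$ and $\hat K$ contract $L^2(p)$ and $L^2(\hat p)$, we have $(f,P_tf)\le1$ and $(g,P_tg)\le1$. As $P_t$ is positive definite, $(f,P_tg)\le1$.

Take $\nu'=\nu\hat K$, and let $(X,Y)$ have the law $\nu(x)\hat k(x,y)$. The last inequality reads
$$\mathbb E\Big[e^{h(X)-\psi(X)/2}\sqrt{\frac{\hat p(X)\,\nu'(Y)}{\nu(X)\,\hat p(Y)}}\Big]\le1 .$$
Let $D(\nu)=\sum\nu\log(\nu/p)$ and $\hat D(\nu)=D(\nu)+\nu(\psi)$. Jensen's inequality gives the first bound below. Exchanging the two chains gives the second:
$$2\nu(h)\le\nu(\psi)+\hat D(\nu)-\hat D(\nu\hat K),\qquad-2\nu(h)\le-\nu(\psi)+D(\nu)-D(\nu K).$$

Put $A_n=\nu_n(h)$ if the next step uses $\hat K$, and $A_n=-\nu_n(h)$ otherwise. Let $\Delta=\max_{n\le m}\nu_n(|\psi|)$. For $n<m$ we have shown that
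$$2A_n\le D(\nu_n)-D(\nu_{n+1})+3\Delta.$$
Equation (10) gives $A_{n+1}\ge A_n-\Delta$. Sum over $n<m$ and use $0\le D\le\|\log p\|_\infty$. This yields $2mA_0\le\|\log p\|_\infty+m(m+2)\Delta$. ∎

**Proof of Theorem 2(a) and (b).** Take $\hat a=e^\alpha$ from Lemma 2, with the additive constant chosen so that $\psi_\emptyset=0$. Every $f$ satisfies $\|f-f_\emptyset\|_\infty\le N\|f\|_0$. Hence $\|\psi\|_\infty\le CNe^{-2c/t}$ and $\|\log p\|_\infty\le(2J+1)N$.

Apply Lemma 3 to point masses, with $m=\lceil e^{c/t}\rceil$. It gives $\|h\|_\infty\le CNe^{-c/t}$, which proves (a). If $J\le J_0$, then $\psi=0$ and so $h=0$.

For the chain $\hat K$ we have $\hat z_i=e^{\nabla_i\alpha_t}=c_ie^{O(t)}$. The first identity in Eq. (4) and the bound $c_i\ge e^{-J}$ give $\hat q_i=\epsilon c_ie^{O(t)}$. Finally,
$$\frac{k(x,y)}{\hat k(x,y)}=\frac{e^{h(y)}}{\hat Ke^h(x)}\in\big[e^{-2\|h\|_\infty},e^{2\|h\|_\infty}\big],\tag{11}$$
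which proves (b). ∎

### 3. Relaxation times

We prove Theorem 2(c) by a gradient estimate of Bakry–Émery type [22] along the bridge. Put
$$\mu_s=e^{\alpha_s+\alpha_{t-s}},\qquad w_i=e^{\nabla_i\alpha_s},\qquad L_s=\sum_iw_i\nabla_i,\qquad f_s=e^{-\alpha_s}P_s(e^\alpha f).$$
Then $\mu_0=\mu_t=\hat p$, $f_0=f$ and $f_t=\hat Kf$. Differentiation gives $\dot f_s=L_sf_s$, and $\frac d{ds}\mu_s(g)=-\mu_s(L_sg)$ for fixed $g$. Let $v_i=\nabla_if_s$ and $G(s)=\mu_s(\sum_iw_iv_i^2)$. It follows that
$$\hat p(f^2)-\hat p((\hat Kf)^2)=\int_0^tG(s)\,ds.\tag{12}$$

Write $\mathcal D=\partial_s-L_s$, so that $G'=\mu_s(\sum_i\mathcal D(w_iv_i^2))$. The product rule gives $\mathcal Dv_i=\sum_j(\nabla_iw_j)\sigma_iv_j$ and
$$\mathcal D(w_iv_i^2)=v_i^2\,\mathcal Dw_i+2w_iv_i\,\mathcal Dv_i-\sum_jw_j\big[2(\nabla_jw_i)v_i\nabla_jv_i+(\sigma_jw_i)(\nabla_jv_i)^2\big].$$
Completing the square bounds the last term, with its sign, by $v_i^2\sum_jw_j(\nabla_jw_i)^2/\sigma_jw_i$.

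By Lemma 2, the symmetric matrix $\Gamma_{ij}=\|\nabla_i\nabla_j\alpha_s\|_\infty$ has row sums at most $C$. The functions $w_i$ and $\sigma_i\mu_s/\mu_s$ lie in $[1/C,C]$, and $|\nabla_jw_i|\le C\Gamma_{ij}$. Since $\dot w_i=w_i\sum_j\nabla_iw_j$, we also have $|\mathcal Dw_i|\le C$. Therefore
$$G'\le C\sum_i\mu_s(v_i^2)+C\sum_{i,j}\Gamma_{ij}\sqrt{\mu_s(v_i^2)\mu_s(v_j^2)}\le CG .$$
Thus $e^{-Ct}G(t)\le G(s)\le e^{Ct}G(0)$.

Let $\mathcal E(f)=\frac12\sum_i\hat p(c_i(\nabla_if)^2)$. Since $w_i=c_ie^{O(t)}$, Eq. (12) gives
$$2te^{-Ct}\mathcal E(\hat Kf)\le\hat p(f^2)-\hat p((\hat Kf)^2)\le2te^{Ct}\mathcal E(f).$$
Let $\hat\ell_n$ be the eigenvalues of $\mathcal E$ in $L^2(\hat p)$, and let $\hat\rho_n>0$ be those of $\hat K$. By the min–max principle,
$$1-\hat\rho_n^2\le2te^{Ct}\hat\ell_n,\qquad2te^{-Ct}\hat\ell_n\le\hat\rho_n^{-2}-1 .$$
Put $\hat T_n=t/(1-\hat\rho_n)$. The identity $2t/(1-\hat\rho_n^2)=\hat T_n+t/(1+\hat\rho_n)$ turns these bounds into
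$$e^{-Ct}/\hat\ell_n\le\hat T_n+t,\qquad\hat T_n\le e^{Ct}/\hat\ell_n+2t .$$

It remains to remove the hats. We have $p=e^\psi\hat p$ and $p(x)k(x,y)=e^{h(x)+h(y)}\hat p(x)\hat k(x,y)$. Comparing Dirichlet forms and applying min–max again gives
$$|\log(\hat\ell_n/\ell_n)|\le2\|\psi\|_\infty,\qquad|\log(\hat T_n/T_n)|\le2\|h\|_\infty+\|\psi\|_\infty.$$
This proves (c). ∎

## Appendix III: Failure of the square-root law

Fix $F>1$. Let $M=\lceil e^{C_0/t}\rceil$, where the constant $C_0$ is chosen last. The constants $C,c$ below depend on $F$ but not on $C_0$, and $o(1)$ refers to $t\to0$.

We construct an example with at most $2M$ spins. This suffices for all larger $N$, because adding free spins changes neither $q_i$ nor $c_i$.

### 1. The reference system

The system has two parts. The *clock* consists of $M$ spins with mean magnetization $m$. The *amplifier* consists of groups $l=0,\dots,G$ of sizes $N_l=2^lN_0$, where $N_0=\lceil t\sqrt M\rceil$. Let $u_l$ be the fraction of plus spins in group $l$. Set $\hat a\propto e^\alpha$, with
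$$\alpha=\frac38Mm^2+B\Big(4\sum_{l=1}^GN_lu_{l-1}u_l-\sum_{l=0}^GN_lu_l\Big),\qquad e^{B/2}=40F .$$
This is a pair interaction with $\|\alpha\|_2\le R$, where $R$ depends only on $F$. By Lemma 1 and Eq. (9), $\|\log\hat p\|_1\le2R$ and $\|\alpha_t-\alpha\|_1\le Ct$ for small $t$.

Under $\hat K$ the clock moves independently of the amplifier. Define $U=U(m)$ as the unique solution of
$$U=\tfrac{1+m}2\tanh\big(\tfrac34U+\tfrac\gamma2\big)+\tfrac{1-m}2\tanh\big(\tfrac34U-\tfrac\gamma2\big).$$
The right side is a contraction in $U$. The next clock state $Y$ follows a product law with fields $\frac34U+\frac\gamma2x_j$, reweighted by $e^{3\xi^2/8}$, where $\xi=\sqrt M(m(Y)-U)$.

Under that product law $\xi$ has mean zero, and Hoeffding's lemma gives $\mathbb Ee^{s\xi}\le e^{s^2/2}$. Gaussian integration over $s$ gives $\mathbb Ee^{7\xi^2/16}\le\sqrt8$. Hence, with $\zeta=M^{-1/9}$,
$$\hat k\big(x,\{|m(Y)-U(m(x))|\ge\zeta\}\big)\le3e^{-M^{7/9}/16}.\tag{13}$$

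The map $U$ is odd. By the implicit function theorem,
$$U(m)=m+2\epsilon\big(\sinh\tfrac{3m}2-m\cosh\tfrac{3m}2\big)+O(\epsilon^2)\quad\text{in }C^1[-1,1].$$
So for small $t$ it has a fixed point $m_\infty\in(0.8,1)$, and $U(m)>m$ on $(0,m_\infty)$. Moreover $0<U'\le1+Ct$ everywhere, $U'\le1-ct$ in a fixed neighborhood of $m_\infty$, and $U(m)-m\ge ct$ on $[\frac14,\frac34]$.

### 2. The perturbation

Let $A$ be a large absolute constant. Choose $\omega\in[A/t,2A/t]$ with $\omega(m_\infty-\frac12)\in\pi\mathbb Z$. Define
$$w(m)=\Big(\frac{\sin\omega(m-\frac12)}{\omega(m-\frac12)}\Big)^{10},\qquad\psi=\sqrt M\,u_G\,w(m),\qquad p=\hat p\,e^\psi ,$$
and scale $\hat a$ so that $p$ is normalized. Let $G$ be the least integer with $2^G\ge4e^{60\omega}/t^2$. Then $G\le C/t$, and the amplifier has at most $M$ spins if $C_0$ is large.

The function $w$ is entire and is bounded by $e^{60\omega}$ on the circle of radius $6$. Its Taylor coefficients therefore satisfy $|w_k|\le e^{60\omega}6^{-k}$. Also $|m|_1=e$, and $|m|_{1,j}=e/M$ for a clock spin $j$. The product rule for the norms gives
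$$\|\psi\|_1\le4\sqrt M\,e^{60\omega}/N_G\le t .$$
So $p$ is $J$-local with $J=2R+1$, and $c_i=e^{\nabla_i\alpha+O(t)}$. Since $0\le\psi\le\sqrt M$, Lemma 3 with $\lceil M^{1/4}\rceil$ steps gives
$$\|h\|_\infty\le CM^{3/4}.\tag{14}$$

Suppose now that $q_i/(\epsilon c_i)\in[1/F,F]$ for all $i$ and $x$. By Eq. (4), $r_i$ is within a factor $2F$ of $e^{\nabla_i\alpha}$ for small $t$. That is,
$$\|\nabla_ih\|_\infty\le\log2F\quad\text{for all }i.\tag{15}$$
We derive a contradiction by following two trajectories.

### 3. Two trajectories

Let $n_*=2G\lceil1/\epsilon\rceil$, and consider the orbit $m_n=U^{\,n-n_*}(\frac12)$ in $(0,m_\infty)$. Choose configurations $x^+$ and $x^-$ with the same clock state, satisfying $|m-m_0|\le2/M$. In $x^-$ all amplifier spins are minus. In $x^+$ groups $0$ and $1$ are plus and the others are minus.

Run $M$ steps from either configuration, using $K$ and $\hat K$ in any prescribed order. We claim that the following hold with probability at least $1-M^{-2}$:

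1. $|m(X_n)-m_n|\le\zeta e^{C/t}$ for all $n$.
2. From $x^-$, $u_G(X_n)\le0.01$ for all $n$.
3. From $x^+$, $u_G(X_{n_*})\ge\frac12$.

*The clock.* By Eqs. (11), (13) and (14), one step of either chain deviates from $U$ by less than $\zeta$, except with probability $3\exp(CM^{3/4}-M^{7/9}/16)$. During the first $n_*+C/t\le C/t^2$ steps, errors are amplified by at most $1+Ct$ per step. Afterwards the orbit is near $m_\infty$, where errors are damped by $1-ct$ per step. This gives the first claim.

*The amplifier.* Put $\varphi_l=4u_{l-1}+8u_{l+1}-1$, with $u_{-1}=u_{G+1}=0$. Condition on the current state and on all other spins of the next state $Y$. By Eq. (15), the odds that a minus spin in group $l$ flips are within a factor $2F$ of $\epsilon e^{B\varphi_l(Y)}$. For a plus spin they are within that factor of $\epsilon e^{-B\varphi_l(Y)}$.

Bounds on these conditional probabilities persist when the spins are revealed one at a time, so Azuma's inequality applies. All the odds are at most $C\epsilon$. Hence each $u_l$ and each $\varphi_l$ changes by $O(\epsilon)$ in one step, except with probability $CGe^{-ct^2N_0}$.

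Next condition on $Y$ outside group $l$, which fixes $\varphi_l(Y)$. If $\varphi_l(Y)\ge\frac12$, minus spins flip with conditional probability at least $10\epsilon$, and plus spins with at most $\epsilon/20$. If $\varphi_l(Y)\le-\frac12$, the roles are reversed. Allowing a deviation of $\epsilon/20$, and with an exceptional probability of the same form, the new fraction $u_l'$ satisfies
$$u_l'\ge u_l+10\epsilon(0.99-u_l)\quad\text{if }\varphi_l(Y)\ge\tfrac12,$$
$$u_l'\le u_l+10\epsilon(0.01-u_l)\quad\text{if }\varphi_l(Y)\le-\tfrac12 .$$

If all $u_l\le0.01$, then all $\varphi_l\le-0.88$, so this condition persists. That is the second claim.

A group with a neighbor at level $\frac12$ or more has $\varphi_l\ge1$. It gains at least $4\epsilon$ per step until it reaches $\frac12$, and then stays at or above $\frac12$. From $x^+$, groups $0$ and $1$ sustain each other, and each later group reaches $\frac12$ within $\lceil1/\epsilon\rceil$ steps of its predecessor. That is the third claim. For small $t$, the exceptional probabilities sum to less than $M^{-2}$.

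### 4. The contradiction

Choose an even $n_1>n_*$ with $n_1\le C(1+C_0)/t^2$ such that $|m_n-m_\infty|\le1/M$ for $n\ge n_1$. Let $\nu_n^+$ start at $x^+$ and evolve by $K,\hat K,K,\dots$. Let $\nu_n^-$ start at $x^-$ and evolve by $\hat K,K,\hat K,\dots$. Iterating Eq. (10) gives
$$h(x^+)\ge\sum_{n<n_1}(-1)^n\nu_n^+(\psi)+\nu_{n_1}^+(h),\qquad h(x^-)\le\sum_{n<n_1}(-1)^n\nu_n^-(\psi)+\nu_{n_1}^-(h).\tag{16}$$

We bound the remainders first. By the choice of $\omega$, $w(m)\le(4|m-m_\infty|)^{10}$ for $m\ge\frac34$. For $n_1\le n\le M$, the first claim therefore gives $w(m(X_n))\le M^{-10/9}e^{C/t}\le1/M$ if $C_0$ is large. So $\nu_n^\pm(|\psi|)\le2M^{-1/2}$. Lemma 3 with $\lceil M^{3/4}\rceil$ further steps gives
$$\nu_{n_1}^+(h)\ge-CM^{1/4},\qquad\nu_{n_1}^-(h)\le CM^{1/4}.$$

In the sums, the term $n=n_*$ dominates. Indeed $w(m_{n_*})=1$, while $|m_n-\frac12|\ge\min(ct|n-n_*|,\frac15)$. Hence
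$$\sum_{n<n_1,\ n\ne n_*}w(m_n)\le\frac{3}{(cA)^{10}}+n_1\Big(\frac5\omega\Big)^{10}\le0.1$$
for large $A$ and small $t$. The constant $c$ here depends only on the clock, so it is absolute. Replacing $m_n$ by $m(X_n)$ changes the whole sum by at most $Cn_1\omega\zeta e^{C/t}$, which is $o(1)$ if $C_0$ is large.

Since $n_*$ is even, Eq. (16) and the three claims give
$$h(x^+)-h(x^-)\ge\sqrt M\,\big(0.5-0.01-0.2-o(1)\big)\ge\tfrac14\sqrt M .$$
But $x^+$ and $x^-$ differ in only $3N_0$ spins. By Eq. (15), the same difference is at most $3N_0\log2F=O(t\sqrt M)$. This is a contradiction for small $t$, and Theorem 3 follows. ∎

## References

[1] P. D. Dixit and K. A. Dill, *Inferring microscopic kinetics of a Markov process using maximum caliber*, arXiv:1402.3340.

[2] P. D. Dixit, A. Jain, G. Stock and K. A. Dill, J. Chem. Theory Comput. **11**, 5464 (2015).

[3] P. D. Dixit, J. Wagoner, C. Weistuch, S. Pressé, K. Ghosh and K. A. Dill, J. Chem. Phys. **148**, 010901 (2018).

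[4] R. Sinkhorn, Amer. Math. Monthly **74**, 402 (1967).

[5] C. Léonard, Discrete Contin. Dyn. Syst. **34**, 1533 (2014).

[6] N. F. Marshall and R. R. Coifman, arXiv:1711.06711.

[7] M. Agarwal, Z. Harchaoui, G. Mulcahy and S. Pal, arXiv:2505.07647.

[8] G. Mulcahy and S. Pal, arXiv:2512.18867.

[9] C. L. Wormell and S. Reich, arXiv:2006.02037.

[10] H. Lavenant, J. Luckhardt, G. Mordant, B. Schmitzer and L. Tamanini, arXiv:2405.04987.

[11] L. Xu, arXiv:2612.40317.

[12] C. Cafaro and S. A. Ali, Phys. Rev. E **94**, 052145 (2016).

[13] R. J. Glauber, J. Math. Phys. **4**, 294 (1963).

[14] J. Fröhlich, R. Israel, E. H. Lieb and B. Simon, Commun. Math. Phys. **62**, 1 (1978).

[15] M. D. Donsker and S. R. S. Varadhan, Commun. Pure Appl. Math. **28**, 1 (1975).

[16] T. M. Liggett, *Interacting Particle Systems* (Springer, 1985), Chapter I.

[17] D. C. Brydges and T. Kennedy, J. Stat. Phys. **48**, 19 (1987).

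[18] A. C. D. van Enter, R. Fernández, F. den Hollander and F. Redig, Commun. Math. Phys. **226**, 101 (2002).

[19] A. I. Neishtadt, J. Appl. Math. Mech. **48**, 133 (1984).

[20] D. Abanin, W. De Roeck, W. W. Ho and F. Huveneers, Commun. Math. Phys. **354**, 809 (2017).

[21] J. R. Kirkwood and L. E. Thomas, Commun. Math. Phys. **88**, 569 (1983).

[22] D. Bakry and M. Émery, Lecture Notes in Math. **1123**, 177 (1985).
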